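\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem*{rk}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\reduce}{\backslash}
\DeclareMathOperator{\per}{per}

\title{Exact Enumeration of Binary Matrices\\ near the Gale--Ryser Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

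\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of counting binary matrices with specified row and
column sums depends on $\delta$, the largest slack in the Gale--Ryser
inequalities. A dynamic program counts the matrices in time
$e^{\pi\sqrt{2\delta}}$ times a polynomial, however large the margins are, and
then samples them exactly. Under the counting exponential time hypothesis, the
exponent $\sqrt\delta$ is optimal up to a constant factor. Under that
hypothesis, therefore, polynomial-time counting extends to slack of order
$\log^2$ of the size of the matrix, and no further. The same holds for simple
graphs and the Erd\H{o}s--Gallai inequalities.

\medskip
{\footnotesize Keywords: specified degrees, exact counting, nested matrices,
parameterized complexity, permanent}
\end{abstract}

\section{Introduction}

Write $N(\p,\q)$ for the number of $m\times n$ matrices of zeros and ones whose
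rows sum to $p_1\geq\cdots\geq p_m$ and whose columns sum to $q_1,\dotsc,q_n$.
We assume that $\sum p_i=\sum q_k$ and that $q_k\leq m$ for all $k$. By the
Gale--Ryser theorem \cite{gale,ryser57}, $N(\p,\q)>0$ exactly when none of the
numbers
\[
\delta_j:=\sum_{k=1}^n\min(q_k,j)-\sum_{i=1}^j p_i\qquad(0\leq j\leq m)
\]
is negative. This uses only their signs. We ask what their sizes tell us about
the difficulty of computing $N(\p,\q)$, and we call
$\delta=\delta(\p,\q):=\max_j\delta_j$ the \emph{slack} of the margins.

The question is suggested by the examples of Miller and Harrison \cite{mh}.
Their algorithm is polynomial when the column sums are at most a constant $b$,
with a degree that grows with $b$. Yet it needs only seconds for three
ecological data sets whose margins reach $17$, $21$ and $24$. These data sets
have something else in common: their slacks are only $7$, $7$ and $10$. Is small
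slack enough, by itself, to make counting easy? If so, how small must it be?

We answer both questions. For arbitrary margins, $N(\p,\q)$ can be computed in
time $e^{\pi\sqrt{2\delta}}(m+n)^{O(1)}$. Conversely, a running time of
$2^{o(\sqrt\delta)}(m+n)^{O(1)}$ would contradict the counting exponential time
hypothesis (\#ETH). The algorithm of \cite{mh} is itself polynomial for bounded
slack, but with a degree that grows linearly in $\delta$.

The new algorithm fills in a growing corner of the matrix instead of whole rows.
It remembers only how many zeros are still owed to the rows, and how many ones to
the columns, that meet the corner. The lower bound is the main result. It runs
the same recursion modulo a prime, where suitable margins make it behave as a
small programmable machine.

For a first look at the recursion, take the example $\p=(2,2,1,1)$, $\q=(3,2,1)$
of \cite{mh}, which has slack $1$. Between the first and last rows exactly one
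entry is owed, either to a row (state $X$) or to a column (state $Y$). Adding
rows and columns alternately gives
\[
X,\quad X+Y,\quad 2X+Y,\quad 2X+3Y,\quad 5X+3Y,\quad 5X+8Y.
\]
The last row can only pay a debt to a column, so $N(\p,\q)=8$.

The remaining sections contain:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\S2] Main results
\item[\S3] Brief review
\item[\S4] Applications
\item[\S5] Proof of the recursion
\item[\S6] Proofs of the bounds on computation time
\item[\S7] Proof of the lower bound
\item[\S8] Proof for simple graphs.
\end{itemize}

\section{Main results: Recursion, Algorithms, Bounds}
\label{sec:main}

We borrow some notation from \cite{mh}. Let $\N=\{0,1,2,\dotsc\}$. A
\emph{vector of counts} is a sequence $\x=(x_1,x_2,\dotsc)$ in $\N$ with finitely
many nonzero terms. It stands for the multiset with $x_i$ copies of $i$. For
$\s\leq\x$ (componentwise), put
\[
|\s|:=\sum_i s_i,\qquad \binom{\x}{\s}:=\prod_i\binom{x_i}{s_i},\qquad
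(\x\reduce\s)_i:=x_i-s_i+s_{i+1}.
\]
Thus $\x\reduce\s$ results from lowering $s_i$ of the copies of $i$ by one, for
each $i$, and discarding zeros. Let $\ee_a$ be the $a$th unit vector for
$a\geq1$, and let $\ee_0:=\0$. For $i\geq 1$, write $q_i':=\#\{k:q_k\geq i\}$ and
$\bar q_i:=\#\{k:q_k=i\}$. Note that $\delta_j=\sum_{i\leq j}(q_i'-p_i)$.

A \emph{state} is a pair $[\x,\y]$ of vectors of counts, and its \emph{weight} is
$\sum_i i(x_i+y_i)$. The only state of weight zero is $o:=[\0,\0]$. On integer
linear combinations of states, define linear operators $R_f$ (for $f\in\Z$) and
$C$ by
\begin{align*}
[\x,\y]\,R_f&:=\sum_{\s\leq\y,\ |\s|+f\geq0}\binom{\y}{\s}\,
   [\x+\ee_{|\s|+f},\ \y\reduce\s],\\
[\x,\y]\,C&:=\sum_{\s\leq\x}\binom{\x}{\s}\,[\x\reduce\s,\ \y+\ee_{|\s|}].
\end{align*}
Operators act on the right, so that a product is read from left to right. The
operator $R_f$ changes the weight by $f$, and $C$ preserves it. For a product $T$
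of these operators, $\langle T\rangle$ denotes the coefficient of $o$ in $oT$.

\begin{thm}[Recursion]\label{thm:rec}
Let $\p\in\N^m$ (in any order) and $\q\in\{0,\dotsc,m\}^n$ have equal sums, and
put $f_i=q_i'-p_i$. Then
\begin{equation}\label{eq:word}
N(\p,\q)=\big\langle R_{f_1}C^{\bar q_1}\,R_{f_2}C^{\bar q_2}\cdots
R_{f_m}C^{\bar q_m}\big\rangle .
\end{equation}
If $p_1\geq\cdots\geq p_m$, then all states that occur from the $j$th row
operator until the next one have weight $\delta_j$.
\end{thm}

Zero columns affect neither side of \eqref{eq:word}, so the algorithms below
delete them. The product then has $m+n$ factors, which we call
$T_1,\dotsc,T_{m+n}$. They correspond to the \emph{lines} of the matrix in the
following order: row $1$, the columns with sum $1$, row $2$, the columns with sum
$2$, and so on. Let $Z_h(\sigma)$ be the coefficient of $o$ in
$\sigma T_{h+1}\cdots T_{m+n}$.

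\begin{alg}[Enumeration]\label{alg:count}\hfill\\
Input: margins $(\p,\q)$.\\
Output: $N(\p,\q)$, and a table of values $Z_h(\sigma)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Sort $\p$ into decreasing order. If some $\delta_j<0$, return $0$.
\item Enter $Z_{m+n}(o)=1$ in the table.
\item Return $Z_0(o)$. Whenever a value $Z_{h-1}(\sigma)$ is needed and is not in
the table, expand $\sigma T_h$, replace each state $\sigma'$ in the expansion by
$Z_h(\sigma')$, and store the sum along with its partial sums.
\end{enumerate}
\end{alg}

For sampling, we keep for each line already visited the number of entries still
owed to it: zeros for a row, ones for a column. Call this its \emph{debt}. In the
current state $[\x,\y]$, there are $x_i$ rows and $y_i$ columns with debt $i$.

\begin{alg}[Sampling]\label{alg:sample}\hfill\\
Input: margins with $N(\p,\q)>0$, and the table from Algorithm \ref{alg:count}.\\
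Output: a uniformly random binary matrix with these margins.\\
Start with $\sigma=o$, and for $h=1,\dotsc,m+n$ do the following.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Pick a term $\s$ of $\sigma T_h$, with probability proportional to its
contribution to $Z_{h-1}(\sigma)$.
\item If line $h$ is a row, pick uniformly $s_i$ of the visited columns with debt
$i$, for each $i\geq1$. Put ones in these and zeros in the other visited columns.
If line $h$ is a column, do the same with rows in place of columns, and with
zeros and ones exchanged.
\item Update the debts and $\sigma$.
\end{enumerate}
\end{alg}

Running times refer to bit operations on a random access machine.

\begin{thm}[Upper bound]\label{thm:upper}
Algorithm \ref{alg:count} evaluates at most $(m+n)e^{\pi\sqrt{2\delta}}$ terms,
and takes time $e^{\pi\sqrt{2\delta}}(m+n)^{O(1)}$. Afterwards, Algorithm
\ref{alg:sample} produces each exactly uniform sample in expected time
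$(m+n)^{O(1)}$.
\end{thm}

The hypothesis \#ETH \cite{dell} asserts that, for some $c>0$, no deterministic
algorithm counts the satisfying assignments of $3$-CNF formulas on $k$ variables
in time $O(2^{ck})$. It follows from the usual exponential time hypothesis.

\begin{thm}[Lower bound]\label{thm:lower}
Assume \#ETH. There is an $\varepsilon>0$ such that no deterministic algorithm
computes $N(\p,\q)$ in time $2^{\varepsilon\sqrt\delta}(m+n)^{O(1)}$.
\end{thm}

\begin{cor}[Threshold]\label{cor:threshold}
Given a function $\gamma$, consider the problem of computing $N(\p,\q)$ for
margins with $\delta\leq \gamma(m+n)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $\gamma(t)=O(\log^2t)$, it can be solved in polynomial time.
\item If $\gamma(t)/\log^2t\to\infty$, it cannot, unless \#ETH fails.
\end{enumerate}
\end{cor}

For comparison, here is how the slack governs the enumeration algorithm of
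\cite{mh}. That algorithm fills in one row at a time. Its nodes at depth $j$ are
the multisets of column sums that remain after $j$ rows.

\begin{prop}[Whole rows]\label{prop:mh}
With the rows in decreasing order, the algorithm of \cite{mh} visits at most
$n^{\delta_j}$ nodes at depth $j$, and evaluates at most $mn^{2\delta}$ terms.
For all $\delta\geq1$ and $m\geq3$, there are margins with $m$ rows,
$\delta(m-1)$ columns and slack $\delta$ on which it visits
$\binom{m+\delta-2}{\delta}$ nodes that all pass the Gale--Ryser test.
\end{prop}

\begin{rk}
The first bound in Proposition \ref{prop:mh} holds for any order of the rows, if
$\delta_j$ is computed in that order. The decreasing order minimizes every
$\delta_j$ at once, which supports the empirical recommendation in \cite{mh}.

Transposing the matrix does not change the slack. To see this, sort $\q$ into
decreasing order, put $q_{n+1}=0$, and consider Ryser's structure matrix
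\cite{ryser60}
\[
t(j,k):=jk+\sum_{i>k}q_i-\sum_{i\leq j}p_i=jk+\sum_{i>j}p_i-\sum_{i\leq k}q_i .
\]
We have $\delta_j=\min_k t(j,k)$, and the $k$th slack of the transpose is
$\min_jt(j,k)$. For $j=q_{k+1}$, the latter is at most $t(j,k)=\delta_j$. Hence
$\delta(\q,\p)\leq\delta(\p,\q)$, and equality follows by symmetry.

We do not determine the best constant in the exponent, and we claim no optimality
for sampling.
\end{rk}

\section{Brief review}

We mention only the work nearest to ours. Exact formulas and algorithms for
$N(\p,\q)$ go back to MacMahon \cite{macmahon}; see also \cite{johnsen}, the
method for constant margins in \cite{canfield}, and the review in \cite{mh}. For
general margins, the guarantee of \cite{mh} is polynomial when the row sums or
the column sums are bounded. Since the nodes of that algorithm are partitions, it
also runs in time $2^{O(\sqrt{c})}$ up to a polynomial factor, where
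$c=\sum p_i$. Always $\delta\leq c$, and $\delta$ can be bounded while $c$ is of
order $mn$. The operators $R_f$ and $C$ apply the reduction step of \cite{mh} to
the two sides of a corner.

Two earlier lines of work are close to the upper bound. Erd\H{o}s, Gy\H{o}ri,
Mezei, Mikl\'os and Solt\'esz \cite{egmms} represent bipartite graphs near the
half-graph as flows, and prove rapid mixing of the switch chain at bounded
distance from its degree sequence. They also count the realizations of certain
perturbations by a linear recursion. Our debts are the flow across a cut in their
picture, and Theorem \ref{thm:rec} may be viewed as a general form of that
approach. In representation theory, the formula of Kirillov and Reshetikhin
\cite{kr} for Kostka numbers is a sum over sequences of partitions whose sizes
are the gaps in the dominance order, which are the analogues of the $\delta_j$.
We have not found the complexity of exact counting studied as a function of the
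slack.

On the side of hardness, it was shown recently by Liu and Meng \cite{liumeng},
and independently by Panova \cite{panova}, that computing $N(\p,\q)$ is
\#P-complete. Like them, we repeat margins a prime number of times and reduce
modulo that prime. The reduction in \cite{liumeng} passes through unary
\textsc{3-Partition} and enlarges the instance by a polynomial of high degree, so
it does not identify the exponent. For a tight bound we need a source of size $E$
to produce slack $O(E^2)$. We start from the permanent, whose exponential time
complexity was settled by Dell, Husfeldt, Marx, Taslaman and Wahl\'en
\cite{dell}.

Approximation is a different matter. Approximate counting and nearly uniform
sampling are possible in randomized polynomial time for all margins \cite{bbv},
and the swap chain is now known to mix rapidly \cite{fqw}.

\section{Applications}

\subsection{Nested occurrence matrices}

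Ecologists call an occurrence matrix \emph{nested} if the sets of species on the
different islands form a chain under inclusion. Margins that admit a matrix have
slack zero exactly when the matrix is nested. Moving a one within its column
changes each partial sum of the rows by at most one. So the slack is at most the
number of such moves needed to reach a nested matrix, a quantity of the kind used
in \cite{brualdi} to measure nestedness.

For the three data sets in \cite[\S4.1]{mh}, taking the shorter side as the rows,
the sequences $(\delta_1,\dotsc,\delta_m)$ are as follows.
\begin{center}\small
\begin{tabular}{lccl}
Data & Size & Ones & $\delta_1,\dotsc,\delta_m$\\ \hline
Darwin's finches & $13\times17$ & 122 & $0,3,6,7,6,6,7,7,5,4,3,1,0$\\
Gulf of California & $15\times23$ & 183 & $2,6,5,4,5,5,6,7,6,4,2,2,2,1,0$\\
California Islands & $8\times31$ & 90 & $7,8,10,8,6,3,2,0$
\end{tabular}
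\end{center}
There are $110$ states of weight $7$ and $481$ of weight $10$. Thus Algorithm
\ref{alg:count} meets at most $110$ states per line for the first two data sets,
and at most $481$ for the third. The same bounds hold for a matrix of any size
with the same slack.

\subsection{Simple graphs}

Let $G(\dd)$ be the number of simple graphs on $\{1,\dotsc,n\}$ with degrees
$d_1\geq\cdots\geq d_n$. The Erd\H{o}s--Gallai differences (see \cite{barrus})
are
\[
\Delta_j:=j(j-1)+\sum_{i>j}\min(d_i,j)-\sum_{i\leq j}d_i .
\]
Let $\Delta$ be the maximum of $\Delta_j$ over $j=0$ and all $j\geq1$ with
$d_j\geq j$.

\begin{thm}[Graphs]\label{thm:graphs}
The number $G(\dd)$ can be computed in time $e^{\pi\sqrt{8\Delta/3}}\,n^{O(1)}$.
Under \#ETH, there is an $\varepsilon>0$ such that no deterministic algorithm
computes it in time $2^{\varepsilon\sqrt\Delta}\,n^{O(1)}$.
\end{thm}

\section{Proof of the recursion}
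\label{sec:rec}

Delete the zero columns, and order the lines as in Section \ref{sec:main}. The
$h$th \emph{corner} consists of the cells whose row and column are both among the
first $h$ lines. Given a filling of this corner by zeros and ones, define the
debts of the first $h$ lines by
\begin{align*}
\text{debt of row }i&:=n-p_i-\#\{\text{zeros of the filling in row }i\},\\
\text{debt of column }k&:=q_k-\#\{\text{ones of the filling in column }k\}.
\end{align*}
The filling is \emph{admissible} if no debt is negative. Its state is then
$[\x,\y]$, where $\x$ and $\y$ count the positive debts of the rows and the
columns, respectively. Debts never increase as the corner grows, so an admissible
filling restricts to an admissible filling of each earlier corner.

\begin{lem}[One line]\label{lem:line}
Fix an admissible filling of corner $h-1$, with state $\sigma$. Then $\sigma T_h$
is the sum of the states of its admissible extensions to corner $h$. The
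extensions counted by the term $\s$ are those described in step \textup{(2)} of
Algorithm \ref{alg:sample}.
\end{lem}

\begin{proof}
Let $\sigma=[\x,\y]$. Suppose that line $h$ is row $i$. It has $n-q_i'$ cells in
the corner, one for each column with sum less than $i$. A one may be placed only
in a column with positive debt. There are $\binom{\y}{\s}$ ways to place ones in
exactly $s_a$ columns of debt $a$, for every $a$, and each changes $\y$ to
$\y\reduce\s$. The new row then contains $n-q_i'-|\s|$ zeros, so its debt is
\[
n-p_i-(n-q_i'-|\s|)=|\s|+f_i .
\]
The extension is admissible exactly when this is nonnegative. This is the
definition of $R_{f_i}$.

Suppose that line $h$ is a column with sum $i$. It has $i$ cells in the corner. A
zero may be placed only in a row with positive debt. There are $\binom{\x}{\s}$
ways to place zeros in exactly $s_a$ rows of debt $a$, for every $a$, and each
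changes $\x$ to $\x\reduce\s$. The new column contains $i-|\s|$ ones, so its debt
is $|\s|$. This is the definition of $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
By Lemma \ref{lem:line} and induction, $oT_1\cdots T_h$ is the sum of the states
of all admissible fillings of corner $h$. The last corner is the whole matrix. A
filling of it is admissible with state $o$ if and only if every debt is zero,
that is, if and only if its margins are $(\p,\q)$. This gives \eqref{eq:word}.
The weight after the $j$th row operator is $f_1+\cdots+f_j$, which is $\delta_j$
when the rows are sorted.
\end{proof}

\section{Computation time}

Let $P_k(d)$ be the number of $k$-tuples of partitions whose sizes add up to $d$.
The following estimate is classical.

\begin{lem}[Partitions]\label{lem:part}
$P_k(d)\leq\exp\big(\pi\sqrt{2kd/3}\,\big)$.
\end{lem}

\begin{proof}
We may assume $d\geq1$. For $t>0$,
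\[
\log\big(P_k(d)e^{-td}\big)\leq-k\sum_{i\geq1}\log(1-e^{-ti})
=k\sum_{j\geq1}\frac1{j(e^{tj}-1)}\leq\frac{k\pi^2}{6t}.
\]
Take $t=\pi\sqrt{k/(6d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $h$. The states $[\x,\y]$ to which $T_h$ is applied have a common weight
$d\leq\delta$. A term in the expansion of one of them is determined by the triple
$(\x,\s,\y-\s)$ if $T_h$ is a row operator, and by $(\s,\x-\s,\y)$ otherwise.
This is a triple of partitions of total size $d$. By Lemma \ref{lem:part}, at
most $e^{\pi\sqrt{2\delta}}$ terms are evaluated for each $h$.

Each state reached by the algorithm is the state of an admissible filling. By
Lemma \ref{lem:line}, $Z_h(\sigma)$ is the number of ways to complete that
filling to a matrix with margins $(\p,\q)$. So all the numbers that occur are at
most $2^{mn}$. Also $\delta\leq mn$. Hence each term, including its lookup in a
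balanced search tree, takes time $(m+n)^{O(1)}$.

In step $h$, Algorithm \ref{alg:sample} chooses any particular admissible
extension with probability $Z_h(\sigma')/Z_{h-1}(\sigma)$, where $\sigma'$ is the
state of that extension. The product over $h$ telescopes to $1/N(\p,\q)$. To pick
a term, draw a uniform integer from $\{1,\dotsc,Z_{h-1}(\sigma)\}$ by rejection
from random bits, and locate it among the stored partial sums by binary search.
This step and the choice of subsets take polynomial expected time.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mh}]
Let $v_k$ be the sum that remains in column $k$ after $j$ rows have been filled.
Then $v_k\geq\max(q_k-j,0)$, and
\[
\sum_k\big(v_k-\max(q_k-j,0)\big)=\sum_k\min(q_k,j)-\sum_{i\leq j}p_i=\delta_j .
\]
So there are at most $n^{\delta_j}$ possibilities for $\vv$. The terms at a node
$\bar\vv$ are indexed by vectors $\s$, with corresponding children
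$\bar\vv\reduce\s$, and distinct $\s$ give distinct children. The number of terms
is therefore at most $\sum_{j<m}n^{\delta_j+\delta_{j+1}}\leq mn^{2\delta}$.

For the last assertion, let $\q$ contain each of $1,\dotsc,m-1$ exactly $\delta$
times, and let $\p=\delta\cdot(m-2,\,m-2,\,m-3,\dotsc,2,\,1,\,1)$. This is $\q'$
with $\delta$ moved from the first coordinate to the last, so $\delta_j=\delta$
for $0<j<m$. Start from the matrix in which column $k$ has its ones in rows
$1,\dotsc,q_k$. In any $\delta$ columns, move the one in the first row to the
last row. The result has margins $(\p,\q)$. Each of the
$\binom{m+\delta-2}{\delta}$ multisets of sums of the chosen columns gives a
different node at depth one, and each such node has a completion.
\end{proof}

\section{Proof of the lower bound}
\label{sec:lower}

We use the following result, which combines Theorem 1.1 of \cite{dell} with the
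reduction of linear size in the proof of Theorem 1.3(i) there.

\begin{thm}[Dell, Husfeldt, Marx, Taslaman, Wahl\'en]\label{thm:dell}
Assume \#ETH. There is a $c>0$ such that no deterministic algorithm computes, in
time $O(2^{cE})$, the permanent of a square matrix with entries in $\{-1,0,1\}$,
given as the list of its $E$ nonzero entries.
\end{thm}

Fix such a matrix $A$, of order $\nu$. We may assume that it has no zero row or
column, so $\nu\leq E$. From now on, an \emph{entry} is a position $e$ with
$A_e\neq0$, and $g(e)\in\{1,\dotsc,\nu\}$ is its column. Fix a prime
$\ell\geq\nu+2$ and weights $z_e\in\{1,\dotsc,\ell-1\}$. Congruences are modulo
$\ell$, and are taken coefficientwise.

The margins we construct will have two families of columns. The first family
selects one entry from each row of $A$ and multiplies the weights of the selected
entries. The second family, after an averaging over the weights, checks that the
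selected entries lie in distinct columns of $A$.

\subsection{Preliminary computations}

The states of weight one are $X:=[\ee_1,\0]$ and $Y:=[\0,\ee_1]$. From the
definitions,
\begin{equation}\label{eq:one}
\begin{array}{c|ccc}
 & o & X & Y\\ \hline
C & o & X+Y & Y\\
R_0 & o & X & X+Y\\
R_{-1} & 0 & 0 & o
\end{array}
\qquad\text{and}\qquad oR_1=X.
\end{equation}
For an entry $e$ and $\tau\in\{0,1\}$, define
\[
H_e(\tau):=C^{z_e}\,R_{-\tau}\,R_0^{\ell-1}\,C^{\ell-z_e}.
\]
We call the factor $R_{-\tau}$ the \emph{switch} of $e$.

\begin{lem}[Switch]\label{lem:switch}
We have $oH_e(0)=o$, $XH_e(0)\equiv X$, $oH_e(1)=0$ and $XH_e(1)=z_e\,o$.
\end{lem}

\begin{proof}
By \eqref{eq:one}, $XC^{z_e}=X+z_eY$. The operator $R_0^\ell$ fixes this modulo
$\ell$, and $C^{\ell-z_e}$ then takes it to $X+\ell Y\equiv X$. On the other
hand, $R_{-1}$ takes $X+z_eY$ to $z_e\,o$. The rest is immediate from
\eqref{eq:one}.
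\end{proof}

A debt that no switch has absorbed must be destroyed, without harming the state
$o$. This cannot be done over the integers by a product of our operators with
nonzero value at $o$, since such a product can always carry a debt along
unchanged. It can be done modulo $\ell$. Let
\[
F:=R_1\,C^{\ell-1}R_{-1}.
\]

\begin{lem}[Filter]\label{lem:filter}
We have $oF\equiv-o$, $XF\equiv3Y$ and $YF\equiv0$. In particular,
$oF^2\equiv o$ and $XF^2\equiv0$.
\end{lem}

\begin{proof}
First, $oF=(X+(\ell-1)Y)R_{-1}\equiv-o$. The states of weight two are
\[
X_{11}=[2\ee_1,\0],\quad X_2=[\ee_2,\0],\quad U=[\ee_1,\ee_1],\quad
Y_{11}=[\0,2\ee_1],\quad Y_2=[\0,\ee_2].
\]
We have $XR_1=X_{11}$ and $YR_1=U+X_2$. With $D:=C-1$, the definitions give
\[
\begin{array}{c|ccccc}
 & X_{11} & X_2 & U & Y_{11} & Y_2\\ \hline
D & 2U+Y_2 & U & Y_{11} & 0 & 0\\
R_{-1} & 0 & 0 & X & X+2Y & Y
\end{array}
\]
Thus $D^3=0$ in weight two. Since $\ell$ is odd, in that weight
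\[
C^{\ell-1}=1+(\ell-1)D+\binom{\ell-1}{2}D^2\equiv1-D+D^2 .
\]
Therefore
\begin{align*}
XF&\equiv(X_{11}-2U-Y_2+2Y_{11})R_{-1}=-2X-Y+2X+4Y=3Y,\\
YF&\equiv\big((U-Y_{11})+(X_2-U+Y_{11})\big)R_{-1}=X_2R_{-1}=0.\qedhere
\end{align*}
\end{proof}

For a set $S$ of entries, let $\tau_e=1$ if $e\in S$ and $\tau_e=0$ otherwise.
Define
\[
B_h(S):=R_1\Big(\prod_{e\text{ in row }h}H_e(\tau_e)\Big)F^2,\qquad
T(S):=B_1(S)\cdots B_\nu(S),
\]
where the entries in each row of $A$ are taken from left to right. Call $S$ a
\emph{selection} if it contains exactly one entry from each row of $A$.

\begin{lem}[Selection]\label{lem:select}
If $S$ is a selection then $\langle T(S)\rangle\equiv\prod_{e\in S}z_e$.
Otherwise $\langle T(S)\rangle\equiv0$.
\end{lem}

\begin{proof}
We compute $oB_h(S)$ modulo $\ell$ by Lemmas \ref{lem:switch} and
\ref{lem:filter}. The factor $R_1$ produces $X$. If $S$ has no entry in row $h$,
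this $X$ reaches $F^2$ and is annihilated. If $S$ has exactly one entry $e$
there, $X$ becomes $z_e\,o$, which the remaining factors preserve. If $S$ has a
second entry there, its switch annihilates $o$. Now apply this for
$h=1,\dotsc,\nu$ in turn.
\end{proof}

\subsection{The margins}

The product $T(\emptyset)$ has the form $R_{f_1}C^{r_1}\cdots R_{f_m}C^{r_m}$,
with $m=E\ell+5\nu$, $f_i\in\{-1,0,1\}$ and $r_i\geq0$. We identify each entry
with the index $i$ of its switch, and call the other $m-E$ indices
\emph{auxiliary}. Then $T(S)$ is obtained by lowering $f_i$ from $0$ to $-1$ for
each $i\in S$. Each $B_h(\emptyset)$ contributes $1$ to $\sum f_i$, and the
partial sums within it are at most $2$. Hence
\begin{equation}\label{eq:f}
\sum_{i=1}^m f_i=\nu,\qquad \sum_{i\leq j}f_i\leq\nu+1\quad\text{for all }j.
\end{equation}

Let $\w$ be the list of column sums that contains $r_i$ copies of $i$, for each
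$i$. It has length $E\ell+2\nu(\ell-1)$. Define $\uu^S,\vv^S\in\N^m$ by
\[
(u_i^S,\,v_i^S):=
\begin{cases}
(g(i),\ w_i'+1)&\text{if $i$ is an entry in }S,\\
(g(i)+\ell,\ w_i')&\text{if $i$ is an entry not in }S,\\
(\nu+1,\ w_i'-f_i)&\text{if $i$ is auxiliary.}
\end{cases}
\]
Here $v_i^S\geq0$, because every factor $R_1$ is followed by a factor $C$. When
$|S|=\nu$, the vectors $\vv^S$ and $\w$ have equal sums by \eqref{eq:f}, so
Theorem \ref{thm:rec} gives
\begin{equation}\label{eq:v}
N(\vv^S,\w)=\langle T(S)\rangle .
\end{equation}

Let $d_g\geq1$ be the number of entries in column $g$ of $A$. Let $\lambda$ be
the partition with the following $m$ parts: $m-E$ copies of $\nu+1$ and, for each
$g\in\{1,\dotsc,\nu\}$, one copy of $g$ and $d_g-1$ copies of $g+\ell$. Its
conjugate $\lambda'$ has $\lambda_1\leq\ell+\nu$ parts. Observe that
\begin{equation}\label{eq:u}
\sum_iu_i^S=\sum_i\lambda_i+\ell(\nu-|S|),
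\end{equation}
and that $\uu^S$ is a rearrangement of $\lambda$ if and only if $S$ contains
exactly one entry from each column of $A$.

The row sums of our instance are
\[
\p:=\uu^S+\ell\vv^S,
\]
which do not depend on $S$. The list $\q$ of column sums consists of the parts of
$\lambda'$ together with $\ell$ copies of the list $\w$. Taking $|S|=\nu$ shows
that $\p$ and $\q$ have equal sums. The number of columns is $n=O(E\ell^2)$.

\begin{lem}[Slack]\label{lem:slack}
$\delta(\p,\q)\leq(E+1)\ell$.
\end{lem}

\begin{proof}
Sorting $\p$ into decreasing order can only increase its partial sums, so it
suffices to bound $\sum_{i\leq j}(q_i'-p_i)$ in the present order. Since
$q_i'=\lambda_i+\ell w_i'$, this sum equals
\[
\sum_{i\leq j}(\lambda_i-u_i^\emptyset)+\ell\sum_{i\leq j}f_i .
\]
Every $u_i^\emptyset$ is at least $\nu+1$. Only $E-\nu$ parts of $\lambda$ exceed
$\nu+1$, each by less than $\ell$. So the first sum is at most $(E-\nu)\ell$. By
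\eqref{eq:f}, the second term is at most $(\nu+1)\ell$.
\end{proof}

\begin{lem}[Congruence]\label{lem:cong}
$\displaystyle N(\p,\q)\equiv\sum_{\text{selections }S}N(\uu^S,\lambda')
\prod_{e\in S}z_e$.
\end{lem}

\begin{proof}
For a list $\mathbf a$ of column sums, let
$\Phi_{\mathbf a}(t_1,\dotsc,t_m)$ be the product of the elementary symmetric
polynomials of degrees $a_1,a_2,\dotsc$. Each factor enumerates the possibilities
for one column, so the coefficient of $t_1^{u_1}\cdots t_m^{u_m}$ in
$\Phi_{\mathbf a}$ is $N(\uu,\mathbf a)$. As $\ell$ is prime,
\[
\Phi_\q=\Phi_{\lambda'}\,\Phi_\w^{\,\ell}\equiv
\Phi_{\lambda'}(t_1,\dotsc,t_m)\,\Phi_\w(t_1^\ell,\dotsc,t_m^\ell).
\]
Comparing coefficients,
\[
N(\p,\q)\equiv\sum_{\uu+\ell\vv=\p}N(\uu,\lambda')\,N(\vv,\w).
\]
In a nonzero term we have $u_i\equiv p_i$ and $0\leq u_i\leq\ell+\nu$, since
$\lambda'$ has at most $\ell+\nu$ parts. Recall that $\ell\geq\nu+2$. If $i$ is
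auxiliary, these conditions force $u_i=\nu+1$. If $i$ is an entry, they force
$u_i\in\{g(i),\,g(i)+\ell\}$. Hence $(\uu,\vv)=(\uu^S,\vv^S)$ for a unique $S$,
and $|S|=\nu$ by \eqref{eq:u}. Now use \eqref{eq:v} and Lemma \ref{lem:select}.
\end{proof}

\subsection{Recovering the permanent}

The coefficients $N(\uu^S,\lambda')$ in Lemma \ref{lem:cong} are complicated in
general. A single linear condition on $S$ makes them zero or one.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $S$ be a selection with $\sum_{e\in S}g(e)=1+2+\cdots+\nu$. Then
$N(\uu^S,\lambda')=1$ if $S$ contains one entry from each column of $A$, and
$N(\uu^S,\lambda')=0$ otherwise.
\end{lem}

\begin{proof}
In the first case $\uu^S$ is a rearrangement of $\lambda$, and
$N(\lambda,\lambda')=1$ by Theorem \ref{thm:rec}, since $R_0$ and $C$ fix $o$.

Conversely, suppose that $N(\uu^S,\lambda')>0$. Let $k_g$ be the number of
entries of $S$ in column $g$. By hypothesis, $\sum_g(k_g-1)=0$ and
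$\sum_g(k_g-1)g=0$. Therefore
\[
\sum_i\lambda_i^2-\sum_i(u_i^S)^2=\sum_g(k_g-1)\big((g+\ell)^2-g^2\big)=0 .
\]
Let $\mu$ be the decreasing rearrangement of $\uu^S$, with $\mu_{m+1}=0$.
Summation by parts gives
\[
0=\sum_i\lambda_i^2-\sum_i\mu_i^2=\sum_i(\lambda_i-\mu_i)^2
+2\sum_{j=1}^m(\mu_j-\mu_{j+1})\sum_{i\leq j}(\lambda_i-\mu_i).
\]
The inner sums on the right are nonnegative by the Gale--Ryser theorem. Hence
$\mu=\lambda$, and so every $k_g=1$.
\end{proof}

We impose the linear condition one binary digit at a time, which allows $\ell$ to
be as small as a multiple of $E$. Let $\kappa=\lfloor\log_2\nu\rfloor+1$. For
$1\leq b\leq\kappa$, let $\beta_b(g)$ be the $b$th binary digit of $g$, and put
$\theta_b=\sum_{g=1}^\nu\beta_b(g)$. For $\zeta\in(\F_\ell^\times)^\kappa$, let
$(\p_\zeta,\q_\zeta)$ be the margins constructed above from the weights
\[
z_e\equiv A_e\prod_{b=1}^\kappa\zeta_b^{\,\beta_b(g(e))} .
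\]

\begin{lem}[Averaging]\label{lem:avg}
$\displaystyle\per A\equiv(-1)^\kappa\sum_{\zeta}N(\p_\zeta,\q_\zeta)
\prod_{b=1}^\kappa\zeta_b^{-\theta_b}$.
\end{lem}

\begin{proof}
Substitute Lemma \ref{lem:cong}, noting that $\uu^S$ and $\lambda$ do not depend
on the weights. The sum of $\xi^a$ over $\xi\in\F_\ell^\times$ is $-1$ if
$\ell-1$ divides $a$, and is $0$ otherwise. For a selection $S$, the exponent of
$\zeta_b$ is $\sum_{e\in S}\beta_b(g(e))-\theta_b$, which has absolute value at
most $\nu<\ell-1$. So the right side is congruent to the sum of
$N(\uu^S,\lambda')\prod_{e\in S}A_e$ over the selections for which all these
exponents vanish. These selections satisfy the hypothesis of Lemma
\ref{lem:rigid}, and they include every selection with one entry in each column.
By that lemma, the sum is $\per A$.
\end{proof}

\begin{prop}[Reduction]\label{prop:red}
For all sufficiently large $E$, the permanent of $A$ can be computed in time
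$2^{O(\log^2E)}$ from $2^{O(\log^2E)}$ values $N(\p,\q)$. The margins involved
can be constructed in the same time, and satisfy $m+n=O(E^3)$ and
$\delta\leq4E^2$.
\end{prop}

\begin{proof}
The permanent is a sum of terms $\pm1$ indexed by certain sets of entries, so
$|\per A|\leq2^E$. By the prime number theorem, the primes $\ell$ with
$E+1<\ell\leq3E$ have product $e^{(2+o(1))E}$, which exceeds $2^{E+1}$ for large
$E$. For each of them, Lemma \ref{lem:avg} gives $\per A$ modulo $\ell$ from
$(\ell-1)^\kappa=2^{O(\log^2E)}$ values of $N$. The Chinese remainder theorem
then gives $\per A$. By Lemma \ref{lem:slack}, $\delta\leq3E(E+1)\leq4E^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Margins that fail the Gale--Ryser test can be answered directly. For the others,
use an algorithm with running time $2^{\varepsilon\sqrt\delta}(m+n)^{O(1)}$. By
Proposition \ref{prop:red}, this computes $\per A$ in time
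$2^{2\varepsilon E+O(\log^2E)}$. For $\varepsilon<c/2$, that contradicts Theorem
\ref{thm:dell}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Part (1) follows from Theorem \ref{thm:upper}. For (2), suppose that the problem
can be solved in time $O((m+n)^K)$, and fix $0<\eta<c/K$. Pad each instance in
Proposition \ref{prop:red} with zero columns until $m+n=\lceil2^{\eta E}\rceil$.
This changes neither the count nor the slack, and
$\gamma(m+n)\geq4E^2\geq\delta$ for large $E$. We obtain $\per A$ in time
$2^{K\eta E+O(\log^2E)}$, contrary to Theorem \ref{thm:dell}.
\end{proof}

\section{Proof for simple graphs}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
We visit the vertices from both ends of the degree sequence. At each stage, the
visited vertices form a top set $I=\{1,\dotsc,j\}$ and a bottom set $J$
consisting of the last $k$ vertices. Both are empty at first. If the last
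unvisited vertex has degree at most $j$, add it to $J$. Otherwise add vertex
$j+1$ to $I$; in this case all unvisited vertices, including $j+1$, have degree
at least $j+1$.

It follows that at every stage $j=0$ or $d_j\geq j$, that the vertices of $J$
have degree at most $j$, and that the unvisited vertices have degree at least
$j$. Hence
\[
\Delta\geq\Delta_j=j(j-1)+j(n-j-k)+\sum_{i\in J}d_i-\sum_{i\in I}d_i
=\sum_{i\in I}(n-1-d_i)+\sum_{i\in J}d_i-jk .
\]
Given a graph on $I\cup J$, let the debt of $i\in I$ be $n-1-d_i$ minus its
number of non-neighbors, and let the debt of $i\in J$ be $d_i$ minus its number
of neighbors. Call the graph admissible if no debt is negative, and let its state
$[\x,\y]$ count the positive debts in $I$ and in $J$. Each of the $jk$ pairs in
$I\times J$ lowers exactly one debt, so the weight of the state is at most
$\Delta$.

To add a vertex, choose $s_a$ non-neighbors of debt $a$ in $I$ and $s^*_a$
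neighbors of debt $a$ in $J$, for each $a\geq1$. This can be done in
$\binom{\x}{\s}\binom{\y}{\s^*}$ ways. The old debts become
$[\x\reduce\s,\,\y\reduce\s^*]$. The new vertex has $j-|\s|+|\s^*|$ neighbors
among the $j+k$ earlier ones. This determines its debt, and we discard the term
if that debt is negative. As in Section \ref{sec:rec}, we can thus update the
number of admissible graphs in each state, and at the end $G(\dd)$ is the number
in state $o$. The terms in one step are indexed by quadruples
$(\s,\x-\s,\s^*,\y-\s^*)$ of partitions of total size at most $\Delta$. By Lemma
\ref{lem:part} there are at most $(\Delta+1)e^{\pi\sqrt{8\Delta/3}}$ of them,
which proves the upper bound.

For the lower bound we use the standard passage to split graphs, as in
\cite{liumeng}. Take margins with $N(\p,\q)>0$ and delete any zero rows, which
does not change the slack. Let $\dd$ consist of the numbers $p_i+m-1\geq m$
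followed by the numbers $q_k\leq m$, each group in decreasing order. The indices
with $d_j\geq j$ are $1,\dotsc,m$, and for these
\[
\Delta_j=j(j-1)+(m-j)j+\sum_k\min(q_k,j)-\sum_{i\leq j}(p_i+m-1)=\delta_j .
\]
So $\Delta=\delta$. The degrees of the first $m$ vertices exceed those of the
others by $m(m-1)$ in total. In any realization, therefore, the first $m$
vertices form a clique and the others form an independent set. Thus
$G(\dd)=N(\p,\q)$, and Theorem \ref{thm:lower} applies.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{barrus} M.~D. Barrus, \emph{The principal Erd\H{o}s--Gallai differences
of a degree sequence}, Discrete Math. \textbf{345} (2022).

\bibitem{bbv} I.~Bez\'akov\'a, N.~Bhatnagar, and E.~Vigoda, \emph{Sampling binary
contingency tables with a greedy start}, Random Structures Algorithms \textbf{30}
(2007), 168--205.

\bibitem{brualdi} R.~A. Brualdi and J.~G. Sanderson, \emph{Nested species
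subsets, gaps, and discrepancy}, Oecologia \textbf{119} (1999), 256--264.

\bibitem{canfield} E.~R. Canfield and B.~D. McKay, \emph{Asymptotic enumeration
of dense 0-1 matrices with equal row sums and equal column sums}, Electron. J.
Combin. \textbf{12} (2005), R29.

\bibitem{dell} H.~Dell, T.~Husfeldt, D.~Marx, N.~Taslaman, and M.~Wahl\'en,
\emph{Exponential time complexity of the permanent and the Tutte polynomial}, ACM
Trans. Algorithms \textbf{10} (2014). Theorem numbers refer to arXiv:1206.1775.

\bibitem{egmms} P.~L. Erd\H{o}s, E.~Gy\H{o}ri, T.~R. Mezei, I.~Mikl\'os, and
D.~Solt\'esz, \emph{Half-graphs, other non-stable degree sequences, and the
switch Markov chain}, arXiv:1909.02308.

\bibitem{fqw} W.~Fu, Q.~Qin, and G.~Wang, \emph{Spectral gap for the binary
fixed-margin swap chain}, arXiv:2606.22636.

\bibitem{gale} D.~Gale, \emph{A theorem on flows in networks}, Pacific J. Math.
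\textbf{7} (1957), 1073--1082.

\bibitem{johnsen} B.~Johnsen and E.~Straume, \emph{Counting binary matrices with
given row and column sums}, Math. Comp. \textbf{48} (1987), 737--750.

\bibitem{kr} A.~N. Kirillov and N.~Yu. Reshetikhin, \emph{The Bethe ansatz and
the combinatorics of Young tableaux}, J. Soviet Math. \textbf{41} (1988),
925--955.

\bibitem{liumeng} C.~Liu and B.~Meng, \emph{A complexity dichotomy for counting
matrices with prescribed margins}, arXiv:2612.34544.

\bibitem{macmahon} P.~A. MacMahon, \emph{Combinatory analysis}, Cambridge
University Press, 1915--1916.

\bibitem{mh} J.~W. Miller and M.~T. Harrison, \emph{Exact enumeration and
sampling of matrices with specified margins}, arXiv:1104.0323. See also
\emph{Exact sampling and counting for fixed-margin matrices}, Ann. Statist.
\textbf{41} (2013), 1569--1592.

\bibitem{panova} G.~Panova, preprint, November 2026, as reported in
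\cite[\S1.2]{liumeng}.

\bibitem{ryser57} H.~J. Ryser, \emph{Combinatorial properties of matrices of
zeros and ones}, Canad. J. Math. \textbf{9} (1957), 371--377.

\bibitem{ryser60} H.~J. Ryser, \emph{Traces of matrices of zeros and ones},
Canad. J. Math. \textbf{12} (1960), 463--476.

\end{thebibliography}

\end{document}
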